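# A SQUARE-ROOT LAW FOR THE SHRINKING PROJECTION METHOD ON LINEAR EQUATIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how fast Ha's shrinking projection algorithm solves a consistent linear equation $Tx=b$. Let $T$ have closed range and condition number $\kappa$. We prove that if the best Krylov method gains $N$ binary digits in the residual in $n$ steps, then the algorithm gains at most

$$\sqrt{2N}+\log_2(8\kappa^2n).$$

This holds for every such equation and every starting point that is not a solution. It also holds for every variant that discards, merges or weakens the cuts, and within that class the leading constant $\sqrt2$ is optimal. If the spectral measure of the initial residual is not carried by a set of logarithmic capacity zero, the error stays above $c\,e^{-C\sqrt n}$, however close $T$ is to the identity.

**Key words:** *Hilbert space, shrinking projection method, split feasibility problem, rate of convergence, Krylov subspace, orthogonal polynomial*

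## 1. Introduction

Let $T:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $S_i:H_i\to H_i$, $i=1,2$, be nonexpansive. The *split common fixed point problem* asks for a point of

$$\Omega=\mathrm{Fix}(S_1)\cap T^{-1}(\mathrm{Fix}(S_2)).$$

When $S_1=P_K$ and $S_2=P_Q$ are metric projections, it is the *split convex feasibility problem* of Censor and Elfving [1].

Ha [2] adapted the shrinking projection method of Takahashi, Takeuchi and Kubota [3] to this problem. Her algorithm forms perpendicular bisectors in both spaces, pulls those in $H_2$ back by $T$, and projects $x_0$ onto the intersection of all the resulting half-spaces. If $\Omega\ne\emptyset$, it converges strongly to $P_\Omega x_0$, and it never uses $\|T\|$.

How, then, does its speed depend on $T$? We isolate the role of $T$ by taking $K=H_1$ and $Q=\{b\}$, so that the problem is

$$Tx=b. \tag{1.1}$$

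Here Byrne's CQ algorithm [4] is Landweber's iteration, which converges linearly when $T$ has closed range. A method that remembers every cut might be expected to do at least as well.

The closest earlier results that we know do not decide this. Pang [5, Section 7] gave examples of sublinear convergence for Haugazeau's method, which keeps only two half-spaces. He studied the accumulation of supporting half-spaces in [6]. The classical lower bounds for linear equations [7] apply to all Krylov methods, so for a fixed condition number they are only geometric. Accumulating the residual hyperplanes that pass through the solutions gives Craig's conjugate gradient method [8], as shown in [9], and this does converge linearly.

We show that bisectors impose a much stronger restriction, and that it applies to each individual equation. When $T$ has closed range, gaining $k$ digits takes, up to a logarithmic correction, at least as many steps as the best Krylov method needs to gain $1+2+\dots+k$ digits (Theorem 3.3). No rule for selecting or aggregating the cuts avoids this. When the spectral density is positive almost everywhere on the spectral interval, we determine the best rate over all such rules, including the constant in the exponent (Theorem 3.4). We do not determine whether Ha's own rule attains that best rate.

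Residual polynomials and potential theory are standard tools for Krylov methods [10]. The new point is that the multipliers of the cuts are nonnegative and must be large. This forces the residual polynomial to be very large on the negative half-line.

## 2. Preliminaries

For a nonempty closed convex subset $E$ of a Hilbert space, the point $y=P_Ex$ is characterized by

$$y\in E,\qquad \langle x-y,z-y\rangle\le0\quad\forall z\in E. \tag{2.1}$$

We need the affine Farkas lemma [11, Theorem 22.3], applied in the span of the vectors involved.

**Lemma 2.1.** *Suppose that the finite system $\langle a_j,z\rangle\le\alpha_j$ is consistent and implies $\langle a,z\rangle\le\alpha$. Then $a=\sum\lambda_ja_j$ and $\sum\lambda_j\alpha_j\le\alpha$ for some $\lambda_j\ge0$.*

For a bounded linear operator $G$, a vector $v_0\ne0$ and $s\ge0$, put

$$\varepsilon_n(s)=\min\Big\{\frac{\|p(G)v_0\|}{\|v_0\|}:\ p\in\mathbb R[t],\ \deg p\le n,\ p(-s)=1\Big\}\in[0,1]. \tag{2.2}$$

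This is the smallest relative residual that $n$ steps of a Krylov method, started at zero, can achieve for $(G+sI)w=v_0$.

If $G$ is self-adjoint, let $\nu$ be the spectral measure of $v_0/\|v_0\|$. If $\nu$ has more than $n$ support points, its orthonormal polynomials $\varphi_0,\dots,\varphi_n$ exist, and their zeros lie in the convex hull of $\operatorname{supp}\nu$. Expanding $p$ in this basis gives

$$\varepsilon_n(s)^{-2}=\sum_{k=0}^n\varphi_k(-s)^2. \tag{2.3}$$

A Borel set is *polar* if it has logarithmic capacity zero. Polar sets have Hausdorff dimension zero, so a measure with a nonzero absolutely continuous part is never carried by one. The next lemma is classical in substance [12, Chapter 1].

**Lemma 2.2.** *If $\nu$ is not carried by a polar set, then for each $s\ge0$ there is $c>0$ such that $\varepsilon_n(s)\ge c^n$ for all $n$.*

*Proof.* The support of $\nu$ is infinite. Let $\Phi_k$ be the monic orthogonal polynomials. Since $|\Phi_k(-s)|\le(s+\|G\|)^k$, it suffices by (2.3) to show that $\inf_{k\ge1}\|\Phi_k\|_{L^2(\nu)}^{1/k}>0$.

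Otherwise, choose $k_i$, $i\ge1$, with $\|\Phi_{k_i}\|_{L^2(\nu)}\le2^{-i}\exp(-2^ik_i)$. Then $\sum_i\exp(2^{i+1}k_i)\Phi_{k_i}^2$ is $\nu$-integrable. For $\nu$-almost every $t$, we therefore have $\log|\Phi_{k_i}(t)|\le-2^ik_i$ for all large $i$, and so

$$\sum_i\frac{\log|\Phi_{k_i}(t)|}{2^ik_i}=-\infty .$$

The sum equals $\int\log|t-\zeta|\,d\mu(\zeta)$ for a compactly supported probability measure $\mu$. Such a potential equals $-\infty$ only on a polar set, a contradiction. □

We also use the Erdős–Turán theorem [12, Chapters 3 and 4] in the following form.

**Lemma 2.3.** *Let $0<m<M$ and $\kappa=\sqrt{M/m}$. Suppose that $\nu$ is supported on $[m,M]$ and that its absolutely continuous part has positive density almost everywhere there. Then $|\varphi_n(0)|^{1/n}\to\frac{\kappa+1}{\kappa-1}$. Consequently, $\varepsilon_n(0)^{1/n}\to\frac{\kappa-1}{\kappa+1}$.*

## 3. Main results

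We take $S_1=I$ and allow $S_2$ to be any affine strict contraction,

$$S_2u=b+U(u-b),\qquad \|U\|<1,\qquad b\in\operatorname{ran}T.$$

Then $\Omega$ is the solution set of (1.1). The choice $U=0$ gives $S_2=P_{\{b\}}$.

**Algorithm 3.1.** Fix $x_0\in H_1\setminus\Omega$ and $D_0=H_1$. For $n\ge0$, put

$$z_n=S_2(Tx_n),$$

$$D_{n+1}=\{z\in D_n:\ \|z_n-Tz\|\le\|Tx_n-Tz\|\},$$

$$x_{n+1}=P_{E_{n+1}}x_0,$$

where $E_{n+1}$ is any closed convex set containing $D_{n+1}$.

We call any such sequence a *run*. The choice $E_n=D_n$ is exactly the algorithm of [2] for these data. Other choices cover all rules that drop cuts or replace them by nonnegative combinations. By (2.1), they also cover the two-half-space rule of Haugazeau and of Nakajo and Takahashi [13].

Write

$$v_n=b-Tx_n,\qquad \rho_n=\frac{\|v_n\|}{\|v_0\|},\qquad G=TT^*(I-U),$$

$$\theta=\frac{1-\|U\|}{2},\qquad \Lambda=(1+\|U\|)\|T\|^2,$$

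and define $\varepsilon_n(s)$ by (2.2). Since $\operatorname{dist}(x_n,\Omega)\ge\|v_n\|/\|T\|$, lower bounds for $\rho_n$ also bound the error from below.

**Theorem 3.1.** *For every run, every $s\in(0,\Lambda]$ and every $n$ with $\varepsilon_n(s)>0$,*

$$\rho_n\ \ge\ \frac{s}{2\Lambda}\exp\left(-\sqrt{2\log\frac1\theta\,\log\frac1{\varepsilon_n(s)}}\right). \tag{3.1}$$

*Proof.* Scaling $x_0$, $b$ and the run, we may assume $\|v_0\|=1$. Put $\sigma=s/\Lambda\le1$. There are three steps.

**Step 1.** Multipliers.

Set $g_j=(I-U)v_j$ and $c_j=\frac12(\|v_j\|^2-\|Uv_j\|^2)$. Expanding the squares gives

$$D_n=\{z:\ \langle g_j,b-Tz\rangle\le c_j\ \text{ for } 0\le j<n\}. \tag{3.2}$$

Since $\|g_j\|\le\|v_j\|+\|Uv_j\|$, we have $c_j\ge\theta\rho_j\|g_j\|$. In particular, $D_n\supset\Omega\neq\emptyset$.

By (2.1), $\langle x_0-x_n,z-x_n\rangle\le0$ on $D_n$. Lemma 2.1 gives $\lambda_{nj}\ge0$ such that, with $w_n=\sum_{j<n}\lambda_{nj}g_j$,

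$$x_n=x_0+T^*w_n,\qquad \sum_{j<n}\lambda_{nj}c_j\le\langle w_n,v_n\rangle. \tag{3.3}$$

No $v_n$ vanishes. Indeed, at the first such index all earlier $c_j$ would be positive, so (3.3) would force $w_n=0$ and hence $v_n=v_0$.

From (3.3) we get $v_n=v_0-G\sum_{j<n}\lambda_{nj}v_j$. Thus $v_n=p_n(G)v_0$, where

$$p_0=1,\qquad p_n(t)=1-t\sum_{j<n}\lambda_{nj}p_j(t),\qquad \deg p_n\le n.$$

The numbers $\pi_n=p_n(-s)$ satisfy

$$\pi_n=1+s\sum_{j<n}\lambda_{nj}\pi_j\ \ge1. \tag{3.4}$$

**Step 2.** For all integers $n,k\ge0$,

$$\pi_n\ge A_k\,\rho_n^{-k},\qquad\text{where } A_k=\theta^{k(k+1)/2}(\sigma/2)^k. \tag{3.5}$$

We use induction on $k$, for all $n$ at once. The case $k=0$ is (3.4). Assume (3.5) for $k$, and fix $n$. If $\rho_n\ge1/2$, then $A_{k+1}\rho_n^{-k-1}\le1\le\pi_n$.

Suppose that $\rho_n<1/2$. Put $\mu_j=\lambda_{nj}\|g_j\|$ and $W=\sum_{j<n}\mu_j$. Since $TT^*w_n=v_0-v_n$,

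$$W\ge\|w_n\|\ge\frac1{2\|T\|^2}.$$

The inequality in (3.3) gives

$$\frac1W\sum_{j<n}\mu_j\rho_j\le\frac{\rho_n}{\theta}.$$

Also, $\lambda_{nj}\ge\mu_j/((1+\|U\|)\rho_j)$. Now (3.4), the induction hypothesis and Jensen's inequality for $t\mapsto t^{-k-1}$ yield

$$\pi_n\ge\frac{sA_k}{1+\|U\|}\sum_{j<n}\mu_j\rho_j^{-k-1}
\ge\frac{sA_kW}{1+\|U\|}\Big(\frac{\theta}{\rho_n}\Big)^{k+1}
\ge A_{k+1}\rho_n^{-k-1}.$$

**Step 3.** Choice of $k$.

The polynomial $p_n/\pi_n$ is admissible in (2.2), so

$$\varepsilon_n(s)\le\rho_n/\pi_n\le\rho_n^{k+1}/A_k .$$

Write $\varepsilon_n(s)=\theta^N$ with $N\ge0$. Taking $(k+1)$-th roots, we obtain

$$\rho_n\ge\frac\sigma2\,\theta^{\frac N{k+1}+\frac k2}.$$

For $k=\lfloor\sqrt{2N}\rfloor$, the exponent is at most $\sqrt{2N}$. This proves (3.1). □

Taking $s=\Lambda$ and applying Lemma 2.2 gives the following.

**Corollary 3.2.** *Suppose that $G$ is self-adjoint and that the spectral measure of $v_0$ is not carried by a polar set. Then there are $c,C>0$ such that every run satisfies*

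$$\operatorname{dist}(x_n,\Omega)\ge c\,e^{-C\sqrt n}\qquad\text{for all }n.$$

*In particular, no run converges linearly to a solution.*

With $T=I$, this applies to the fixed point method of [2, Corollary 3.2]. For example, let $(S_2x)(t)=a\,t\,x(t)$ on $L^2(0,1)$, where $0<a<1$. Picard iteration has error $O(a^n)$. The shrinking projection method fails to converge linearly from every $x_0\ne0$, however small $a$ is.

We now turn to the split convex feasibility problem (1.1). Thus $U=0$, $\theta=1/2$ and $G=TT^*$. When $T$ has closed range, let $m>0$ and $M=\|T\|^2$ be the extreme points of the spectrum of $G$ on $\operatorname{ran}T$, and put $\kappa=\sqrt{M/m}$.

**Theorem 3.3.** *Let $U=0$ and let $T$ have closed range. For every run and every $n\ge1$ with $\varepsilon_n(0)>0$,*

$$\log_2\frac1{\rho_n}\ \le\ \sqrt{2\log_2\frac1{\varepsilon_n(0)}}+\log_2(8\kappa^2n). \tag{3.6}$$

*Proof.* Since $\varepsilon_n(0)>0$ and $\operatorname{supp}\nu\subset[m,M]$, the measure $\nu$ has more than $n$ support points. Take $s=m/n$. The zeros of $\varphi_k$ lie in $[m,M]$, so for $k\le n$,

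$$|\varphi_k(-s)|\le(1+1/n)^k|\varphi_k(0)|\le e\,|\varphi_k(0)|.$$

By (2.3), $\varepsilon_n(s)\ge\varepsilon_n(0)/e$. Substitute this in (3.1) and use $\sqrt{2\log_2e}<2$. □

Hence a run can converge linearly to a solution only if $\varepsilon_n(0)\le2^{-cn^2}$ for some $c>0$ and all large $n$.

For a concrete case, take $(Tx)(k)=x(k)+\frac12x(k-1)$ on $\ell^2(\mathbb Z)$, with $x_0=0$ and $b$ a unit coordinate vector. Then $\kappa=3$, the measure $\nu$ is the arcsine law on $[\frac14,\frac94]$, and $|\varphi_k(0)|=(2^k+2^{-k})/\sqrt2$ for $k\ge1$. In 100 steps the best Krylov method gains between 99 and 100 binary digits. By (3.6), every run gains fewer than 27.

The next theorem shows that neither the square root nor the factor 2 under it can be improved in (3.6).

**Theorem 3.4.** *Let $U=0$, let $T$ have closed range with $\kappa>1$, and put $\omega=\log_2\frac{\kappa+1}{\kappa-1}$.*

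*(i) For every $x_0\notin\Omega$, there is a run converging strongly to $P_\Omega x_0$ with*

$$\liminf_{n\to\infty}\frac{\log_2(1/\rho_n)}{\sqrt n}\ge\sqrt{2\omega}.$$

*(ii) If the absolutely continuous part of $\nu$ has positive density almost everywhere on $[m,M]$, then every run satisfies*

$$\limsup_{n\to\infty}\frac{\log_2(1/\rho_n)}{\sqrt n}\le\sqrt{2\omega}.$$

*Proof.* Part (ii) follows from (3.6) and Lemma 2.3.

For (i), we build a run in stages, each of which gains almost one digit. The construction proves existence and uses constants that depend on the solution. Translate so that $x_0=0$, replace $H_2$ by $\operatorname{ran}T$, and scale $b$ so that $w^*=G^{-1}b$ has norm one. Put $R(w)=b-Gw$, the residual of the point $T^*w$. Since $w=w^*-G^{-1}R(w)$,

$$\langle w,R(w)\rangle\ge\langle w^*,R(w)\rangle-\|R(w)\|^2/m. \tag{3.7}$$

**Step 1.** Admissible moves.

Given a finite part of a run, call a pair $(w,\gamma)$ *certified* if

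$$w=\sum_j\lambda_jv_j,\qquad \gamma\ge\frac12\sum_j\lambda_j\|v_j\|^2$$

for some $\lambda_j\ge0$, where the $v_j$ are the residuals obtained so far. Certified pairs form a convex cone, which grows as the run continues.

Suppose that $(w,\gamma)$ is certified and $\langle w,R(w)\rangle\ge\gamma$. By (3.2), every $z$ satisfying the current cuts obeys

$$\langle w,b-Tz\rangle\le\gamma\le\langle w,b-Gw\rangle,$$

and hence $\langle T^*w,z\rangle\ge\|T^*w\|^2$. Let the next set $E$ be the one defined by this last inequality. Then the next iterate is $T^*w$, with residual $R(w)$. We call this move *visiting* $w$.

Call a certified pair *tight* if $0<\gamma<1/2$ and $\|R(w)\|\le\gamma/\log(1/\gamma)$. Tight pairs with arbitrarily small $\gamma$ are reached by starting with $E_n=D_n$. Indeed, $R(w_n)=v_n\to0$ by [2, Theorem 3.1], so $\{w_n\}$ is bounded. By (3.3), the pair $(w_n,\|v_n\|^{1/2})$ is tight for large $n$.

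Steps 2 and 3 prove the following statement.

**Claim.** *For each $\eta\in(0,1/20]$ there is $\gamma(\eta)>0$ with the following property. From any tight pair $(w,\gamma)$ with $\gamma\le\gamma(\eta)$, one can reach a tight pair with second component $\gamma'=(\frac12+7\eta)\gamma$. This takes at most $(1+\eta)\omega^{-1}\log_2(1/\gamma)$ visits, each with residual norm at most $\gamma^{1-\eta}$.*

Fix $\eta$, and choose $q\in(2^{-\omega},2^{-\omega/(1+\eta)})$. The Chebyshev polynomial of degree $d$ for $[m,M]$, normalized to equal 1 at 0, is bounded by $2\cdot2^{-\omega d}$ on $[m,M]$. Fix $d$ so large that this is at most $q^d$, and list the reciprocals of its zeros cyclically as $h_0,h_1,\dots$. For some constant $A$,

$$0<h_i\le\frac1m,\qquad \Big\|\prod_{l<i}(I-h_lG)\Big\|\le Aq^i\quad(i\ge0). \tag{3.8}$$

Fix $\delta\in(0,\eta]$ such that

$$\frac{AM\delta}{1-q}<m\eta^2. \tag{3.9}$$

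Below, $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$ with these choices fixed. They are uniform over tight pairs $(w,\gamma)$. In particular, $R(w)=o(\gamma)$. Put $\Gamma=(1+2\eta)\gamma$.

**Step 2.** A bounded number of visits produces a residual almost parallel to $w^*$.

We use the following operation. Let $a$ be a fixed vector with $\beta=\langle w^*,R(a)\rangle>0$, and suppose that a pair $(y,O(\gamma))$ with $y=a+o(1)$ is certified. Set

$$\tau=\Gamma/\beta,\qquad \hat w=(1-\tau)w+\tau y .$$

For small $\gamma$, the pair $(\hat w,\gamma+O(\gamma^2))$ is certified, and $R(\hat w)=\tau(R(a)+o(1))$. By (3.7),

$$\langle\hat w,R(\hat w)\rangle\ge(1+2\eta+o(1))\gamma,$$

so we may visit $\hat w$. Dividing the new residual by $\tau$ gives a certified pair of the form $(R(a)+o(1),O(\gamma))$.

Now put $h=1/(2M)$, $a_0=0$ and $a_{j+1}=a_j+hR(a_j)$. Then $a_j\to w^*$, and

$$\langle w^*,R(a_j)\rangle=\langle w^*,(I-hG)^jGw^*\rangle>0.$$

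Fix $J\ge1$ such that $\|a_J/\langle w^*,a_J\rangle-w^*\|<\delta$.

Start with the certified pair $(0,0)$. Apply the operation successively with $a=a_j$, each time adding $h$ times the resulting pair to the preceding one. This gives certified pairs $(a_j+o(1),O(\gamma))$ for all $j<J$.

Apply the operation once more, to the average of these pairs. The corresponding fixed vector $a=J^{-1}\sum_{j<J}a_j$ satisfies $R(a)=a_J/(hJ)$. From now on, let $\hat w$ be the vector visited in this last operation, and let $\hat v=R(\hat w)$. For small $\gamma$,

$$\hat v=\Gamma u_0,\qquad\text{where}\quad \|u_0-w^*\|\le\delta,\quad \langle w^*,u_0\rangle=1+o(1). \tag{3.10}$$

In particular, $\gamma\le\|\hat v\|\le2\gamma$. We have made $J$ visits, all with residual $O(\gamma)$.

**Step 3.** Refinement of $u_0$ to a tight pair.

Define $u_{i+1}=u_i+h_iR(u_i)$. By (3.8) and (3.10), $\|R(u_i)\|\le AM\delta q^i$. Let $k\ge0$ be the least integer with $AM\delta q^k\le\gamma'/\log(1/\gamma')$. Then

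$$k=(1+o(1))\frac{\log(1/\gamma)}{\log(1/q)}. \tag{3.11}$$

For $i<k$, put

$$\tau_i=\frac{\eta\gamma}{\|\hat v\|+\|R(u_i)\|}\in(0,1),\qquad \hat w_i=(1-\tau_i)\hat w+\tau_iu_i .$$

The residual $\hat v_i=R(\hat w_i)=(1-\tau_i)\hat v+\tau_iR(u_i)$ satisfies

$$\|\hat v_i-\hat v\|\le\eta\gamma,\qquad \|\hat v_i\|\le3\gamma. \tag{3.12}$$

Solving for $R(u_l)$ and summing, we obtain for $i\le k$

$$u_i=\Big(\frac1\Gamma-\sum_{l<i}\frac{h_l(1-\tau_l)}{\tau_l}\Big)\hat v+\sum_{l<i}\frac{h_l}{\tau_l}\,\hat v_l. \tag{3.13}$$

Since $\gamma k\to0$, condition (3.9) gives, for small $\gamma$,

$$\sum_{l<k}\frac{h_l}{\tau_l}\le\frac1{m\eta\gamma}\Big(2\gamma k+\frac{AM\delta}{1-q}\Big)\le\frac\eta\gamma<\frac1\Gamma .$$

Thus all coefficients in (3.13) are nonnegative. The quantity $\frac12\sum\lambda_j\|v_j\|^2$ for this representation is at most

$$\frac{\|\hat v\|^2}{2\Gamma}+\frac92\eta\gamma\le\Big(\frac12(1+2\eta)(1+\eta)^2+\frac92\eta\Big)\gamma\le\gamma'.$$

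Therefore $(u_i,\gamma')$ is certified once $\hat w_0,\dots,\hat w_{i-1}$ have been visited. For $i<k$, the pair $(\hat w_i,\gamma+O(\gamma^2))$ is then certified too, because $\gamma'<\gamma$. By (3.7), (3.10) and (3.12),

$$\langle\hat w_i,\hat v_i\rangle\ge\langle w^*,\hat v\rangle-\eta\gamma-\frac{9\gamma^2}m=(1+\eta+o(1))\gamma,$$

uniformly in $i$. So we may visit $\hat w_i$.

By induction all $k$ visits are admissible, and afterwards $(u_k,\gamma')$ is tight. The stage uses $J+k$ visits, each with residual $O(\gamma)$. The Claim now follows from (3.11) and the choice of $q$.

**Step 4.** Joining the stages.

Use Step 1 to reach a tight pair with $\gamma_1\le\gamma(1/20)$, and then apply the Claim repeatedly. Let $\gamma_l$ be the value at the start of stage $l$. Since $\gamma_{l+1}\le0.85\,\gamma_l$, we can let the parameter $\eta_l$ of stage $l$ tend to zero so slowly that $\gamma_l\le\gamma(\eta_l)$ always holds.

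Then $\log_2(1/\gamma_l)=(1+o(1))l$ as $l\to\infty$. An iterate $x_n$ produced during stage $l$ therefore satisfies

$$n\le(1+o(1))\frac{l^2}{2\omega},\qquad \log_2\frac1{\rho_n}\ge(1-o(1))\,l .$$

This gives the rate in (i). Finally, $x_n$ and $P_\Omega0=T^*w^*$ lie in $\operatorname{ran}T^*$, so $\|x_n-P_\Omega0\|\le\|v_n\|/\sqrt m\to0$. □

Theorem 3.1 also applies when the range of $T$ is not closed. There it limits the benefit of a smooth solution.

**Corollary 3.5.** *Let $U=0$, and suppose that $d\nu\ge c\,t^\alpha dt$ on $(0,t_0)$ for some $c,\alpha,t_0>0$. Then there is $C>0$ such that every run satisfies*

$$\rho_n\ge n^{-2}e^{-C\sqrt{\log n}}\qquad\text{for all large } n.$$

*Proof.* Take $s=n^{-2}$. The affine map of $[s,t_0]$ onto $[-1,1]$ sends $-s$ to a point $\xi$ with $|\xi|=1+O(n^{-2})$. At $\xi$, the Legendre polynomials of degree $k\le n$ are bounded by $(|\xi|+\sqrt{\xi^2-1})^k=O(1)$. Expanding a polynomial $p$ of degree at most $n$ in these polynomials gives

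$$p(-s)^2\le C_1n^2\int_s^{t_0}p^2\,dt\le C_2n^{2+2\alpha}\int p^2\,d\nu .$$

Hence $\varepsilon_n(s)\ge C_2^{-1/2}n^{-1-\alpha}$, and (3.1) applies. □

If the density of $\nu$ is comparable to $t^\alpha$ near zero, with no singular part there, the CQ algorithm with step $\|T\|^{-2}$ has residual $O(n^{-(\alpha+1)/2})$. For $\alpha>3$, it is therefore faster than every run by a power of $n$.

We close with two situations, outside the hypotheses of Corollary 3.2, in which Ha's algorithm does converge linearly.

**Remark 3.6.** Let $U=0$ and $E_n=D_n$, and suppose that $\nu$ consists of $d$ atoms. The residuals are bounded and lie in a space of dimension $d$. The cuts give $\|v_n\|\le\|v_n-v_j\|$ for $j<n$. By comparing volumes, at most $5^d$ residuals lie in any shell $r<\|v\|\le2r$. Thus $\min_{j\le n}\|v_j\|=O(2^{-n/5^d})$.

Here $x^\dagger=P_\Omega x_0$ has the form $x_0+T^*w^*$. By (2.1) and the monotonicity of $\|x_n-x_0\|$,

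$$\|x_n-x^\dagger\|^2\le\|x^\dagger-x_0\|^2-\|x_j-x_0\|^2\le2\langle w^*,v_j\rangle\qquad(j\le n).$$

So $\|x_n-x^\dagger\|=O(2^{-n/(2\cdot5^d)})$. The ratio in this bound depends on $d$ but not on $\kappa$.

**Remark 3.7.** Let $T$ have closed range, and take the reflection $S_2u=2b-u$, for which $\|U\|=1$. The cuts become $\langle v_j,b-Tz\rangle\le0$. The conjugate gradient iterates $w_n$ for $TT^*w=v_0$, started at zero, have mutually orthogonal residuals, and each $w_n$ is a nonnegative combination of the earlier residuals. By (2.1) and induction, $P_{D_n}x_0=x_0+T^*w_n$.

Ha's algorithm is then Craig's method [8]; this is the half-space form of the equivalence in [9]. Thus, for (1.1), replacing the projection onto $\{b\}$ by the reflection in $b$ restores linear convergence.
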